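# BERYL: The Optimal Complexity of Preconditioned Variance Reduction under Quadratic Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioning and variance reduction are often combined to solve ill-conditioned regularized empirical risk minimization problems. For the SAPPHIRE algorithm, Sun, Frangella and Udell prove a global bound of $O((n+\tau\mathfrak q_{\max})\log(1/\epsilon))$ gradient queries. Here $n$ is the number of samples, $\tau$ is the regularized Hessian dissimilarity, and $\mathfrak q_{\max}\ge\mathfrak q$ are the quadratic regularity ratios. We show that the optimal complexity in their setting, with a constant-factor preconditioner, is
$$\Theta\left(n+\frac{n\log(1/\epsilon)}{\log\big(1+n/(\tau\sqrt{\mathfrak q})\big)}\right).$$
This is at most $O((n+\tau\sqrt{\mathfrak q})\log(1/\epsilon))$, so it also improves on the term $\sqrt{n\tau\mathfrak q}$ of preconditioned Katyusha. The upper bound is attained by a new algorithm, BERYL (**B**regman **E**xtrapolation with **R**andoml**Y** refreshed **L**evels). It is global and dimension-free, allows a non-smooth convex regularizer, and needs no Lipschitz Hessian. The lower bound holds for all randomized algorithms, including those that query component Hessians.

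## 1 Introduction

Many statistical learning tasks take the form
$$\min_{w\in\mathbb R^d}\ \mathcal R(w):=L(w)+r(w),\qquad L(w)=\frac1n\sum_{i=1}^n\ell_i(w),\tag{rERM}$$
with smooth convex losses $\ell_i$ and a convex, possibly non-smooth regularizer $r$. When $L$ is ill-conditioned, a common remedy is to work in the norm of an approximate Hessian $P$.

Two difficulties survive preconditioning. The Hessian changes from point to point, which is measured by the quadratic regularity ratio $\mathfrak q$. It also changes from sample to sample, which is measured by the Hessian dissimilarity $\tau\in[1,n]$.

The main global theorem for SAPPHIRE [1, Theorem 4.1] quantifies both effects. With batch size $b_g$ and a $\zeta$-spectral approximation $P$, it gives a query bound of
$$O\left(\left[n+\frac1{1-\zeta}\left(\frac{b_g-1}{n-1}\,n\mathfrak q+\frac{n-b_g}{n-1}\,\tau\mathfrak q_{\max}\right)\right]\log\frac1\epsilon\right).\tag{1}$$
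The bracket is at least $n+\tau\mathfrak q$ for every $b_g$. Standard acceleration lowers it to $n+\sqrt{n\tau\mathfrak q}$, but uses $\tau$ only to bound the smoothness of the components. Dissimilarity says more: a component can be strongly curved only where the average is. We use this fact to obtain the optimal rate.

### 1.1 Contributions

1. We introduce BERYL and prove that it attains the bound in the abstract (Theorem 4.1 and Corollary 4.1). The range in which $O(n\log(1/\epsilon))$ queries are guaranteed grows from $\mathfrak q\lesssim n/\tau$ to $\mathfrak q\lesssim(n/\tau)^2$.
2. We prove a lower bound that matches up to a universal constant, jointly in $n,\tau,\mathfrak q$ and $\epsilon$ (Theorem 4.2).
3. We bound the correlation between a minibatch error and an arbitrary point computed from that minibatch (Lemma 4.2). This dimension-free bound replaces the usual variance bound.

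### 1.2 Roadmap

Section 2 discusses earlier work. Section 3 describes the algorithm, and Section 4 states the results. The proofs are in Appendices A and B.

### 1.3 Notation

We write $\|x\|_P^2=x^\top Px$ and use $\preceq$ for the Loewner order. The Bregman divergence of $L$ is
$$D(x,y)=L(x)-L(y)-\langle\nabla L(y),x-y\rangle,$$
and $D_i$ is that of $\ell_i$. A *batch* $S$ is a list of independent uniform indices from $[n]$, and $L_S$ is the average of the corresponding losses.

Let $w_\star$ be the minimizer and $w_0$ the starting point. We measure accuracy relative to
$$\mathcal E_0=\mathcal R(w_0)-\mathcal R(w_\star)+D(w_\star,w_0).$$
Remark 4.1 converts our results to the initial objective gap.

## 2 Related Work

**Variance-reduced first-order methods.** For a finite sum with component condition number $\kappa$, Prox-SVRG [4] uses $O((n+\kappa)\log(1/\epsilon))$ gradients. Katyusha [5] replaces $\kappa$ by $\sqrt{n\kappa}$. When $n\gg\kappa$, a further factor $\log(n/\kappa)$ can be saved [6, 7]. In the preconditioned norm, $\kappa=O(\tau\mathfrak q)$. These results give the best earlier guarantees we know for our problem class.

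**Stochastic second-order methods.** Hessian dissimilarity and quadratic regularity come from SketchySGD [3] and PROMISE [2], which SAPPHIRE extends to composite problems. The fast rates of variance-reduced Newton methods [8, 9] are local. The recent optimal and near-optimal methods of [11, 12] assume Lipschitz Hessians. Carmon et al. [10] accelerate Newton's method under Hessian stability, using exact gradients.

**Methods that exploit similarity.** For least squares, Jain et al. [13] obtain the rate $\sqrt{\kappa\tilde\kappa}$, where $\tilde\kappa$ is an unregularized dissimilarity. Agarwal et al. [14] prove a related finite-sum bound by leverage score sampling. Extensions to generalized linear models [14, 15] pay additional factors for the varying curvature of the loss. Our hypotheses give only $\tilde\kappa=O(\tau\sqrt{\mathfrak q})$, so even the least-squares formula would yield $\tau\mathfrak q^{3/4}$ here. Bregman divergences are used for statistical preconditioning in [16], and for variance reduction under an extra regularity condition in [17].

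**Lower bounds.** Finite-sum lower bounds in terms of $\kappa$ appear in [6, 18, 19, 22], and for a class of second-order methods in [20]. We use the independent blocks of [19], the hidden random directions of [18, 21], and the splitting of a chain among components as in [22]. Quadratic regularity adds a constraint: the Hessians at any two points must be comparable.

### 2.1 Comparison with BERYL

Table 1 lists the coefficient of $\log(1/\epsilon)$ in each bound, for $\zeta\le1/2$ and up to constants.

**Table 1.** Global query complexity for (rERM).

| Method | Coefficient | Value at $n=\tau\sqrt{\mathfrak q}$ |
|---|---|---|
| SAPPHIRE [1] | at least $n+\tau\mathfrak q$ | at least $n\mathfrak q^{1/2}$ |
| Accelerated full gradient in the $P$-norm | $n\sqrt{\mathfrak q}$ | $n\mathfrak q^{1/2}$ |
| Methods of [5, 6, 7] in the $P$-norm | $n/\log(1+\sqrt{n/(\tau\mathfrak q)})$ | $n\mathfrak q^{1/4}$ |
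| **BERYL, and the lower bound** | $n/\log(1+n/(\tau\sqrt{\mathfrak q}))$ | $n$ |

## 3 BERYL: An Optimal Preconditioned Algorithm

### 3.1 BERYL algorithm

BERYL keeps snapshots at levels $j=0,\dots,J$. Level $j$ stores a point $x_j$, a momentum point $z_j$, and an estimate $g_j$ of $\nabla L(x_j)$. Higher levels are refreshed less often, and only the top level uses a full gradient. The parameters and the map $\operatorname{Prox}$ are defined in Sections 3.2 and 3.3.

> **Algorithm 1 (BERYL).** Start from $\tilde x=\tilde z=w_0\in\operatorname{dom}r$.
>
> In each outer iteration, set $(x_j,z_j,g_j)=(\tilde x,\tilde z,\nabla L(\tilde x))$ for all $j$. Then repeat the following inner iteration.
>
> 1. Set $\bar x=\sum_j\pi_jx_j$ and $\bar z=\sum_j\pi_jz_j$.
> 2. Set $\hat v=g_0+\sum_j\theta_j(g_0-g_j)-\frac\mu2Px_0$.
> 3. Set $\hat z=\operatorname{Prox}(\bar z,\hat v)$ and $x^+=(1-\alpha)\bar x+\alpha\hat z$.
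> 4. Draw a batch $S$ of size $\lceil\tau\rceil$ and set
> $$v=\hat v+(1+\Theta)\big(\nabla L_S(x^+)-\nabla L_S(x_0)\big)-\tfrac\mu2P(x^+-x_0),\qquad z^+=\operatorname{Prox}(\bar z,v).$$
> 5. Independently draw a height $h\in\{0,\dots,J\}$ with $\Pr(h\ge j)=p_j$.
> 6. If $h=J$, set $(\tilde x,\tilde z)=(x^+,z^+)$ and end the outer iteration. Otherwise, draw a batch $S'$ of size $b_h$ and overwrite levels $0,\dots,h$ with
> $$\big(x^+,\ z^+,\ g_{h+1}+\nabla L_{S'}(x^+)-\nabla L_{S'}(x_{h+1})\big).$$

Several ingredients are known. The nested estimator is from [23], and averaging with old snapshots is Katyusha's negative momentum [5]. Random refreshes and geometric epoch lengths follow [24, 25]. The two proximal steps are an optimistic form of Mirror-Prox [27], accelerated by averaging as in [26]. Centering a proximal step partly at an older point appears in gradient sliding [28].

The extrapolation $\theta_j(g_0-g_j)$ acts as the gradient of a penalty $\theta_jD(\cdot,x_j)$. The analysis shows that these penalties, together with the averaging in step 1, absorb the sampling errors at all levels.

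### 3.2 Hyperparameters

Let $\gamma$ and $\tau$ be the constants of Assumption 2 below. Increasing $\gamma$ by a factor of at most 8, we take $\gamma=8^{J_0-1}$ for an integer $J_0\ge1$. Set
$$\mu=\frac1\gamma,\qquad\eta=\frac18,\qquad\alpha=\frac1{8\gamma},\qquad J_1=\left\lfloor\frac1{14}\log_2\Big(1+\frac n{\tau\gamma}\Big)\right\rfloor,\qquad J=J_0+J_1.$$
The level weights are
$$p_j=8^{-j},\qquad\theta_j=\tfrac15\max\{2^{-j},2^{-|j-J_0|}\},\qquad a_j=\theta_jp_j,\qquad\pi_j=\frac{a_j}{\sum_la_l},\qquad\Theta=\sum_j\theta_j.$$
The batch sizes are
$$b_j=\left\lceil\frac{8\tau}{\chi_j^2}\Big(1+2\log\frac1{p_j}+\frac1{\gamma p_j^2}\Big)\right\rceil,\qquad\chi_j=\frac{a_j}{132(\alpha+5p_j)}.$$

### 3.3 Scaled proximal mapping

With $\tilde r=r+\frac\mu4\|\cdot\|_P^2$, define
$$\operatorname{Prox}(\bar z,v)=\arg\min_z\Big\{\eta\langle v,z\rangle+\eta\tilde r(z)+\tfrac12\|z-\bar z\|_P^2\Big\}.$$
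Completing the square turns this into one scaled proximal mapping of $r$, the operation used by SAPPHIRE. As in the analysis of [1], we assume it is evaluated exactly. It requires no queries to the losses.

## 4 Theory

### 4.1 Quadratic regularity

Following [1, 2], $L$ is *quadratically regular* with constants $0<\gamma_l\le\gamma_u$ if, for all $x,y,w$,
$$\frac{\gamma_l}2\|x-y\|^2_{\nabla^2L(w)}\le D(x,y)\le\frac{\gamma_u}2\|x-y\|^2_{\nabla^2L(w)}.$$
Its ratio is $\mathfrak q=\gamma_u/\gamma_l$. Replacing $\gamma_u$ by the largest upper constant of the components gives $\mathfrak q_{\max}$.

For $\rho\ge0$, the *Hessian dissimilarity* $\tau_\star^\rho$ is the least $\tau$ such that
$$\nabla^2\ell_i(w)+\rho I\preceq\tau\big(\nabla^2L(w)+\rho I\big)\qquad\text{for all }i,w.$$
For convex losses, $1\le\tau_\star^\rho\le n$.

### 4.2 Assumptions

**Assumption 1.** Each $\ell_i$ is convex and twice continuously differentiable. The regularizer $r$ is proper, convex and lower semicontinuous, with closed domain $\mathcal C$.

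**Assumption 2.** We are given $P\succ0$, $\gamma\ge1$ and $\tau\ge1$ such that, for all $i$ and all $w\in\mathcal C$,
$$\gamma^{-1}P\preceq\nabla^2L(w)\preceq\gamma P,\qquad\nabla^2\ell_i(w)\preceq\tau\big(\nabla^2L(w)+P\big).$$

The next lemma shows that these assumptions cover the setting of [1, Theorem 4.1]. Both preconditioners in [1], subsampled Newton and its Nyström variant, satisfy $P\succeq\rho I$ by construction.

**Lemma 4.1 (One preconditioner suffices).** *Let $L$ be quadratically regular. Suppose $P\succ0$, $P\succeq\rho I$, and $(1-\zeta)P\preceq\nabla^2L(w')\preceq(1+\zeta)P$ at some point $w'$, with $0\le\zeta<1$. Then Assumption 2 holds with $\gamma=\sqrt{\mathfrak q}/(1-\zeta)$ and $\tau=\tau_\star^\rho$.*

*Proof.* Letting $x\to y$ in the definition gives $\gamma_l\nabla^2L(w)\preceq\nabla^2L(y)\preceq\gamma_u\nabla^2L(w)$. Exchanging $y$ and $w$ shows that any two Hessians are within a factor $\min\{\gamma_u,1/\gamma_l\}\le\sqrt{\mathfrak q}$. The first condition follows because $1+\zeta\le1/(1-\zeta)$. The second follows from $\rho I\preceq P$. ∎

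### 4.3 Convergence of BERYL

A stored gradient estimate is reused for many steps, so later iterates depend on its error. The following lemma allows this dependence to be arbitrary.

**Lemma 4.2 (Reusing a batch).** *Suppose Assumptions 1 and 2 hold. Fix $x,y\in\mathcal C$, $\chi\in(0,1]$ and $\lambda\in(0,\gamma]$. Let $S$ be a batch of size*
$$b\ge\frac{8\tau}{\chi^2}\Big(1+\log\frac\gamma\lambda+\frac1\lambda\Big),$$
*and let $\xi=\nabla L_S(x)-\nabla L_S(y)-\nabla L(x)+\nabla L(y)$. Then every random point $u$ taking finitely many values in $\mathcal C$, possibly dependent on $S$, satisfies*
$$|\mathbb E\langle\xi,u\rangle|\le\chi\,\mathbb E\Big[D(u,x)+D(u,y)+D(x,y)+D(y,x)+\lambda\|u-\mathbb Eu\|_P^2\Big].$$

The proof is in Appendix A.1. Each term on the right corresponds to a decrease that Algorithm 1 produces, which leads to the main theorem.

**Theorem 4.1 (Global linear convergence).** *Under Assumptions 1 and 2, the point $\tilde x^{(s)}$ obtained after $s\ge1$ outer iterations satisfies*
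$$\mathbb E\,\mathcal R(\tilde x^{(s)})-\mathcal R(w_\star)\le11\Big(1+\frac{2^{J_1}}{10}\Big)^{-s}\mathcal E_0.$$
*Each outer iteration uses $O(n+\tau\gamma)$ component gradients in expectation. Hence, for $\epsilon\in(0,1/2]$, expected suboptimality $\epsilon\mathcal E_0$ is reached with*
$$O\left(n+\frac{n\log(1/\epsilon)}{\log\big(1+n/(\tau\gamma)\big)}\right)\tag{2}$$
*component gradients in expectation. The implied constants are universal.*

The proof is in Appendices A.2–A.4. Combining the theorem with Lemma 4.1 gives the improvement of (1).

**Corollary 4.1.** *In the setting of [1, Theorem 4.1], BERYL attains (2) with $\tau\gamma=\tau_\star^\rho\sqrt{\mathfrak q}/(1-\zeta)$, using only the first preconditioner. In particular, it uses*
$$O\left(\Big(n+\frac{\tau_\star^\rho\sqrt{\mathfrak q}}{1-\zeta}\Big)\log\frac1\epsilon\right)$$
*component gradients in expectation. The individual losses need not be quadratically regular.*

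**Remark 4.1.** Let $\Delta_0=\mathcal R(w_0)-\mathcal R(w_\star)$. Assumption 2 gives $\Delta_0\le\mathcal E_0\le(1+\gamma^2)\Delta_0$. To reach $\epsilon\Delta_0$, it therefore suffices to replace $\log(1/\epsilon)$ by $\log(\gamma/\epsilon)$ in (2). This changes only the constant when $\epsilon\le1/\gamma$. The lower bound below holds for both normalizations.

### 4.4 Optimality of BERYL

Let $\mathcal F(n,\tau,\mathfrak q)$ consist of the problems, in any dimension, with $r=0$, $w_0=0$, and smooth strongly convex losses satisfying
$$\nabla^2L(0)=I,\qquad\tau_\star^1\le\tau,\qquad\nabla^2\ell_i(w)\preceq\sqrt{\mathfrak q}\,\nabla^2\ell_i(w')\quad\text{for all }i,w,w'.$$
Both quadratic regularity ratios of such a problem are at most $\mathfrak q$. The matrix $P=I$ is an exact preconditioner at $w_0$, and Lemma 4.1 applies with $\rho=1$.

A *second-order query* $(i,w)$ returns $\ell_i(w)$, $\nabla\ell_i(w)$ and $\nabla^2\ell_i(w)$.

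**Theorem 4.2 (Lower bound).** *Let $8\le\tau\le n$, $\mathfrak q\ge64$ and $0<\epsilon\le10^{-3}$. Suppose a randomized algorithm has expected suboptimality at most $\epsilon\mathcal E_0$ on every problem in $\mathcal F(n,\tau,\mathfrak q)$. Then on some such problem its expected number of second-order queries is*
$$\Omega\left(n+\frac{n\log(1/\epsilon)}{\log\big(1+n/(\tau\sqrt{\mathfrak q})\big)}\right).$$

The proof is in Appendix B. It places no span or norm restriction on the queries. In particular, rebuilding the preconditioner from component Hessians cannot improve the worst-case total query count.

## 5 Conclusion

Theorems 4.1 and 4.2 determine the dimension-free query complexity of (rERM) under quadratic regularity and Hessian dissimilarity, for $\zeta$ bounded away from 1. The governing quantity is $\tau\sqrt{\mathfrak q}$.

These results concern oracle complexity. Our batch sizes contain large unoptimized constants, and we report no experiments. Practical parameter choices and inexact proximal steps remain to be studied.

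# Appendix

## A Proofs for global convergence of BERYL

The change of variables $w\mapsto P^{1/2}w$ lets us take $P=I$. Integrating Assumption 2 along the segment between $x,y\in\mathcal C$ gives
$$D(x,y)\ge\tfrac\mu2\|x-y\|^2,\qquad0\le D_i(x,y)\le\tau\big(D(x,y)+\tfrac12\|x-y\|^2\big).\tag{3}$$
The average of $\nabla^2\ell_i$ on that segment lies between $0$ and $2\tau\gamma I$. Hence
$$\|\nabla\ell_i(x)-\nabla\ell_i(y)\|^2\le2\tau\gamma\langle\nabla\ell_i(x)-\nabla\ell_i(y),x-y\rangle.\tag{4}$$
The same inequality holds for $L$ with $\gamma$ in place of $2\tau\gamma$.

### A.1 Proof of Lemma 4.2

Write
$$\mathcal D=\mathbb E[D(u,x)+D(u,y)]+D(x,y)+D(y,x),\qquad\mathcal V=\mathbb E\|u-\mathbb Eu\|^2.$$

**Step 1: reveal the batch one index at a time.** Let $S=(i_1,\dots,i_b)$ and define
$$u_t=\mathbb E[u\mid i_1,\dots,i_t],\qquad m_t=\tfrac13(u_t+x+y)\in\mathcal C,\qquad\Delta_t=m_t-m_{t-1}.$$
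Given $i_1,\dots,i_{t-1}$, both $\Delta_t$ and the $t$-th centered summand of $\xi$ have mean zero. Therefore
$$\mathbb E\langle\xi,u\rangle=\frac3b\sum_{t=1}^b\mathbb E\langle\nabla\ell_{i_t}(x)-\nabla\ell_{i_t}(y),\Delta_t\rangle,\qquad\sum_t\mathbb E\|\Delta_t\|^2\le\frac{\mathcal V}9.\tag{5}$$
Since $m_t$ is the mean of $u_t,x,y$, every point $e$ satisfies
$$D(u_t,e)+D(x,e)+D(y,e)=D(u_t,m_t)+D(x,m_t)+D(y,m_t)+3D(m_t,e).$$
Sum over $e\in\{x,y\}$ and apply Jensen's inequality to $u_t$. This gives
$$\sum_e\mathbb E[D(m_t,e)+D(e,m_t)]\le\frac{\mathcal D}2,\qquad\sum_e\mathbb ED(m_t,e)\le\frac{\mathcal D}3.\tag{6}$$

**Step 2: a pathwise bound.** Put $\delta=\chi/3$ and define a geometric grid by
$$M=\left\lceil\frac{\log(\gamma/\lambda)}{\log(1+\delta)}\right\rceil,\qquad s_k=(1+\delta)^{k-M}\quad(0\le k\le M).$$
Then $\gamma s_0\le\lambda$, $\sum_ks_k\le2/\delta$, and $M\le\frac4\chi(1+\log\frac\gamma\lambda)$.

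For $e\in\{x,y\}$, let $e_t(s)=e+s(m_t-e)$. Fix $t$, write $i=i_t$, and set
$$\varphi(s)=\langle\nabla\ell_i(e_{t-1}(s))-\nabla\ell_i(e),\,m_{t-1}-e\rangle.$$
This function is nondecreasing and vanishes at 0. By (4) and Young's inequality,
$$|\langle\nabla\ell_i(e_{t-1}(s_0))-\nabla\ell_i(e),\Delta_t\rangle|\le\delta\varphi(s_0)+\frac{\tau\gamma s_0}{2\delta}\|\Delta_t\|^2.\tag{7}$$

Next let $\{s,s'\}=\{s_{k-1},s_k\}$, in either order. Put $a=e_{t-1}(s)$ and $a'=e_{t-1}(s')$, so that $a+s\Delta_t=e_t(s)$. Expanding $D_i(e_t(s),a')\ge0$ gives
$$s\langle\nabla\ell_i(a')-\nabla\ell_i(a),\Delta_t\rangle\le D_i(e_t(s),e_{t-1}(s))+D_i(a,a').$$
The last term satisfies
$$D_i(a,a')\le\langle\nabla\ell_i(a)-\nabla\ell_i(a'),a-a'\rangle\le\delta s\,\big(\varphi(s_k)-\varphi(s_{k-1})\big).$$
Divide by $s$, sum over $k$, and use (3) and (7). For either sign we obtain
$$\pm\langle\nabla\ell_i(m_{t-1})-\nabla\ell_i(e),\Delta_t\rangle\le\delta\varphi(1)+\tau\sum_{s\in\mathcal G_\pm}\frac{D(e_t(s),e_{t-1}(s))}s+\frac{\tau(1+\lambda)}\delta\|\Delta_t\|^2,\tag{8}$$
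where $\mathcal G_+=\{s_0,\dots,s_{M-1}\}$ and $\mathcal G_-=\{s_1,\dots,s_M\}$.

**Step 3: take expectations.** The index $i_t$ is independent of $m_{t-1}$, so
$$\mathbb E\varphi(1)=\mathbb E[D(m_{t-1},e)+D(e,m_{t-1})].$$
For fixed $s$, the sequence $e_t(s)$ is a martingale. Its Bregman increments therefore telescope in expectation:
$$\sum_t\mathbb ED(e_t(s),e_{t-1}(s))=\mathbb ED(e_b(s),e)-D(e_0(s),e)\le s\,\mathbb ED(m_b,e).$$
The inequality uses convexity of $D(\cdot,e)$.

Apply (8) with opposite signs for $e=x$ and $e=y$, and substitute into (5). By (6),
$$|\mathbb E\langle\xi,u\rangle|\le\Big(\frac{3\delta}2+\frac{\tau M}b\Big)\mathcal D+\frac{2\tau(1+\lambda)}{3b\delta}\mathcal V.$$
The choice of $b$ makes the two coefficients at most $\chi$ and $\chi\lambda$, respectively. ∎

### A.2 Bound for one inner iteration

Let $\Lambda=\sum_j\pi_j/p_j$. The ratio of consecutive $\theta_j$ lies in $[1/2,2]$, and $\sum_ja_j\in[1/5,8/35]$. The weights thus satisfy
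$$\Theta\le1,\quad a_0=\tfrac15,\quad a_j\le16a_{j+1},\quad4a_j\le\pi_j\le5a_j,\quad\Lambda\le5,\quad\alpha\sum_j\frac{\theta_j}{p_j}\le\frac{4\alpha\theta_J}{3p_J}\le4^{J_1}.\tag{9}$$

Define the error of level $l<J$ by
$$\xi_l=\big(g_l-\nabla L(x_l)\big)-\big(g_{l+1}-\nabla L(x_{l+1})\big),$$
and set $\xi_J=0$. With $\sigma_l=1+\sum_{j>l}\theta_j\le2$, let
$$\psi_l(x)=\theta_lD(x,x_l)+\sigma_l\langle\xi_l,x-x_l\rangle.$$
For a function $F$, write
$$\mathsf TF=F(x^+)-(1-\alpha)\sum_j\pi_jF(x_j)-\alpha F(w_\star).$$
Finally, set
$$\mathsf B=\alpha D(w_\star,x^+)+(1-\alpha)\sum_j\pi_jD(x_j,x^+),\qquad Z(z)=\|z-w_\star\|^2.$$

**Lemma A.1.** *Given the stored levels, with expectation over the batch $S$ in step 4,*
$$\begin{aligned}&\mathsf T\mathcal R+\sum_l\mathsf T\psi_l+\big(\tfrac12+\Theta\big)\mathsf B+\frac{\alpha\mu}4\mathbb EZ(z^+)\\&\qquad+\frac\mu2\sum_j\pi_j\big(\mathbb EZ(z^+)-Z(z_j)+\|\hat z-z_j\|^2\big)\le\frac{a_0}2\big(D(x^+,x_0)+D(x_0,x^+)\big).\end{aligned}$$

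*Proof.* The function $\tilde r$ is $\mu/2$-strongly convex. Optimality of the two proximal steps gives
$$\eta\big(\langle v,z^+-w_\star\rangle+\tilde r(z^+)-\tilde r(w_\star)\big)\le\tfrac12\big(Z(\bar z)-Z(z^+)-\|z^+-\bar z\|^2\big)-\tfrac{\eta\mu}4Z(z^+),$$
$$\eta\big(\langle\hat v,\hat z-z^+\rangle+\tilde r(\hat z)-\tilde r(z^+)\big)\le\tfrac12\big(\|z^+-\bar z\|^2-\|z^+-\hat z\|^2-\|\hat z-\bar z\|^2\big).$$
Add these to $\eta\langle v-\hat v,\hat z-z^+\rangle\le\frac{\eta^2}2\|v-\hat v\|^2+\frac12\|\hat z-z^+\|^2$, and multiply by $\alpha/\eta=\mu$. Since $z\mapsto Z(z)-\|\hat z-z\|^2$ is affine, the result is
$$\begin{aligned}\alpha\big(\langle v,\hat z-w_\star\rangle+\tilde r(\hat z)-\tilde r(w_\star)\big)\le{}&\frac\mu2\sum_j\pi_j\big(Z(z_j)-Z(z^+)-\|\hat z-z_j\|^2\big)\\&-\frac{\alpha\mu}4Z(z^+)+\frac{\|v-\hat v\|^2}{128\gamma}.\end{aligned}\tag{10}$$

Let $f=L-\frac\mu4\|\cdot\|^2+\sum_l\psi_l$. The estimate $g_J$ is exact, so $g_j-\nabla L(x_j)=\sum_{l\ge j}\xi_l$. Substituting this into steps 2 and 4 gives $\mathbb Ev=\nabla f(x^+)$.

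By (3), the Bregman divergence of $f$ is at least $(\frac12+\Theta)D$. Also, $\alpha(\hat z-w_\star)=x^+-(1-\alpha)\bar x-\alpha w_\star$ does not depend on $S$. Hence
$$\alpha\,\mathbb E\langle v,\hat z-w_\star\rangle\ge\mathsf Tf+(\tfrac12+\Theta)\mathsf B.$$
Convexity gives $\alpha(\tilde r(\hat z)-\tilde r(w_\star))\ge\mathsf T\tilde r$, and we have $f+\tilde r=\mathcal R+\sum_l\psi_l$.

It remains to bound the last term of (10). Let $\Sigma=D(x^+,x_0)+D(x_0,x^+)$. By (4) and $|S|\ge\tau$,
$$\mathbb E\|\nabla L_S(x^+)-\nabla L_S(x_0)\|^2\le\gamma\Sigma+2\gamma\Sigma.$$
The cross term in $\|v-\hat v\|^2$ is nonpositive because $\nabla L_S$ is monotone. Thus
$$\mathbb E\|v-\hat v\|^2\le12\gamma\Sigma+\tfrac{\mu^2}4\|x^+-x_0\|^2\le\tfrac{49}4\gamma\Sigma.$$
Since $49/512\le1/10=a_0/2$, the lemma follows. ∎

### A.3 Bound for one outer iteration

Put $G(x)=\mathcal R(x)-\mathcal R(w_\star)$ and $B(x)=D(w_\star,x)$. Define two nonnegative functions of a pair $(x,z)$:
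$$\Psi=(1-\alpha)\Lambda G(x)+\frac{\mu\Lambda}2Z(z)+\alpha\sum_l\frac{\theta_l}{p_l}B(x),\qquad\Gamma=G(x)+\frac\mu4Z(z)+\frac12B(x).$$
The superscripts "in" and "out" denote values at $(\tilde x,\tilde z)$ before and after an outer iteration.

**Lemma A.2.** *For every input pair in $\mathcal C\times\mathcal C$,*
$$\mathbb E\Psi^{\rm out}+8^{J_1}\mathbb E\Gamma^{\rm out}\le\Psi^{\rm in}.$$

*Proof.* We may assume that $\mathcal C$ is compact. Indeed, add to $r$ the indicator of a large ball containing $w_\star$ and the input. Almost surely the original outer iteration is finite, and it agrees with the modified one once the ball is large enough. Fatou's lemma then transfers the inequality.

On a compact domain, all iterates and gradient estimates are uniformly bounded. The values of $r$ at the iterates are also bounded, by proximal optimality and convexity. The number $T$ of inner iterations is geometric with mean $1/p_J$. All expectations below are therefore finite.

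For a quantity with value $X^k$ in inner iteration $k$, write
$$[X]=\mathbb E\sum_{k=0}^{T-1}X^k.$$
In particular, let
$$U_l=[D(x^+,x_l)],\qquad V_l=[D(x_l,x^+)],\qquad W_l=[\|\hat z-z_l\|^2].$$

**Step 1: balance equations.** Let $Q$ be one of $G,Z,B$. Write $Q_j$ for its value at level $j$ and $Q^+$ for its value at $(x^+,z^+)$. The height is independent of both. Shifting the summation index gives
$$[Q_j]=Q^{\rm in}+(1-p_j)[Q_j]+(p_j-p_J)[Q^+],\qquad\mathbb EQ^{\rm out}=p_J[Q^+].$$
Since $\alpha/p_J=8^{J_1}$, it follows that
$$[Q^+]-[Q_j]=\frac{\mathbb EQ^{\rm out}-Q^{\rm in}}{p_j},\qquad\alpha[Q^+]=8^{J_1}\mathbb EQ^{\rm out}.\tag{11}$$

For $j<l$, the quantity $\psi_l(x_j)$ starts at zero. It is unchanged if $h<j$, and becomes $\psi_l(x^+)$ if $j\le h<l$. If $h\ge l$, it is reset to zero or the loop ends. The same reasoning applies to $D(x_j,x_l)$ and $D(x_l,x_j)$. Hence, for $j<l$,
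$$[\psi_l(x_j)]=\Big(1-\frac{p_l}{p_j}\Big)[\psi_l(x^+)],\qquad[D(x_j,x_l)]\le U_l,\qquad[D(x_l,x_j)]\le V_l.\tag{12}$$

**Step 2: sampling errors.** We claim that, for $l<J$,
$$[\langle\xi_l,y-x_l\rangle]=0\qquad\text{for }y\in\{w_\star,x_{l+1},\dots,x_J\},\tag{13}$$
$$\big|[\langle\xi_l,x^+-x_l\rangle]\big|\le\chi_l\big(U_l+2U_{l+1}+V_{l+1}+\mu W_l\big).\tag{14}$$

Fix $k$ and condition on heights $h_0,\dots,h_{k-1}<J$. These are independent of the sampled indices. Let $t<k$ be the last iteration with $h_t\ge l$, and put $t=-1$ if there is none. If $t=-1$ or $h_t>l$, then $\xi_l=0$ in iteration $k$.

Otherwise $h_t=l$. Condition also on every batch drawn before the batch $S'$ of iteration $t$. This fixes all pairs $(x_j,z_j)$ just after iteration $t$, and those with $j\ge l$ are still stored in iteration $k$. The vector $\xi_l$ is then the centered error of Lemma 4.2 with $x=x_l$ and $y=x_{l+1}$. This proves (13).

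For (14), we bound the conditional variance of $x^+$. Repeat the updates of the $x$-points in iterations $t+1,\dots,k$, with the same heights but with each $\hat z$ replaced by $z_l$. The resulting point $x^\circ$ is fixed by the conditioning. Each update is a convex combination, so induction gives
$$\|x^+-x^\circ\|\le\alpha R^k,\qquad R^k:=\sum_{k'=t+1}^k\|\hat z^{k'}-z_l\|.$$
The conditional variance is thus at most the conditional mean of $\alpha^2(R^k)^2$.

Define $R^k$ by this formula in all cases. It obeys
$$R^k=\|\hat z^k-z_l^k\|+\mathbf 1_{\{h_{k-1}<l\}}R^{k-1},$$
with the last term absent for $k=0$. Minkowski's inequality gives
$$[R^2]^{1/2}\le W_l^{1/2}+\sqrt{1-p_l}\,[R^2]^{1/2},\qquad\text{so}\qquad[R^2]\le4W_l/p_l^2.$$

Now apply Lemma 4.2 conditionally, with $u=x^+$, $\chi=\chi_l$ and $\lambda=\gamma p_l^2$. Average over the conditioning and sum over $k$. By (12), the four divergences contribute at most $U_l+2U_{l+1}+V_{l+1}$. The variance term contributes at most $4\gamma\alpha^2W_l\le\mu W_l$. This proves (14).

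**Step 3: sum the inner bound.** By (12), (13) and $\psi_l(x_l)=0$,
$$[\mathsf T\psi_l]=c_l[\psi_l(x^+)]-(1-\alpha)\theta_l\sum_{j>l}\pi_j[D(x_j,x_l)]-\alpha\theta_l[B_l],$$
where
$$c_l=\alpha+(1-\alpha)\sum_j\pi_j\min\{1,p_l/p_j\},\qquad p_l\le c_l\le\alpha+5p_l.$$
For $j>l$, (12) gives $[D(x_j,x_l)]\le V_j$. Adding $\theta_l[\mathsf B]$ therefore yields
$$[\mathsf T\psi_l]+\theta_l[\mathsf B]\ge a_lU_l+\alpha\theta_l\big([B^+]-[B_l]\big)-N_l,$$
where $N_l=2(\alpha+5p_l)\,|[\langle\xi_l,x^+-x_l\rangle]|$.

Let $\mathcal S=\sum_la_l(U_l+V_l+\mu W_l)$. By (14), the definition of $\chi_l$, and $a_l\le16a_{l+1}$,
$$\sum_lN_l\le\frac1{66}\sum_la_l(33U_l+16V_l+\mu W_l)\le\frac{\mathcal S}2.$$
By (9), the other terms of Lemma A.1 satisfy
$$\tfrac12[\mathsf B]\ge\tfrac\alpha2[B^+]+\sum_la_lV_l,\qquad\frac\mu2\sum_l\pi_lW_l\ge\mu\sum_la_lW_l,$$
$$[\mathsf T\mathcal R]=\alpha[G^+]+(1-\alpha)\sum_j\pi_j\big([G^+]-[G_j]\big).$$
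Sum Lemma A.1 over the inner iterations, and apply (11) to $G$, $Z$ and $B$. We obtain
$$\mathbb E\Psi^{\rm out}-\Psi^{\rm in}+8^{J_1}\mathbb E\Gamma^{\rm out}+\mathcal S\le\frac{\mathcal S}2+\frac{a_0}2(U_0+V_0)\le\mathcal S.\qquad∎$$

### A.4 Proof of Theorem 4.1

**Convergence.** By (9), $\Psi\le10\cdot4^{J_1}\Gamma$. Lemma A.2 thus shows that each outer iteration divides $\mathbb E\Psi$ by at least $1+2^{J_1}/10$.

Strong convexity gives $\mu Z(w_0)\le2G(w_0)$, so the initial value of $\Psi$ is at most $10\cdot4^{J_1}\mathcal E_0$. For the last outer iteration, use the consequence $8^{J_1}\mathbb EG^{\rm out}\le\Psi^{\rm in}$ of Lemma A.2. Then
$$\mathbb EG(\tilde x^{(s)})\le10\cdot2^{-J_1}\Big(1+\frac{2^{J_1}}{10}\Big)^{-(s-1)}\mathcal E_0\le11\Big(1+\frac{2^{J_1}}{10}\Big)^{-s}\mathcal E_0.$$

**Cost.** An inner iteration uses $2\lceil\tau\rceil+2\sum_{l<J}(p_l-p_{l+1})b_l$ component gradients in expectation.

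For $l\le J_0$, we have $\alpha\le p_l$, so $\chi_l^{-2}=O(\min\{4^l,4^{J_0-l}\})$. Since $1/(\gamma p_l)=8^{1+l-J_0}$,
$$p_lb_l=O\big(\tau(l+1)2^{-l}+\tau2^{-(J_0-l)}\big).$$
These terms sum to $O(\tau)$. For $l=J_0+k$ with $k\ge1$, we have $\chi_l^{-2}=O(2^{8k})$, so $p_lb_l=O(\tau2^{11k})$.

The expected number of inner iterations is $8\gamma\cdot8^{J_1}$. An outer iteration therefore has expected cost
$$n+O(\tau\gamma2^{14J_1})=O(n+\tau\gamma).$$
Finally, $\log(1+2^{J_1}/10)=\Omega(\log(2+n/(\tau\gamma)))$. The total cost is
$$O\left((n+\tau\gamma)\Big(1+\frac{\log(1/\epsilon)}{\log(2+n/(\tau\gamma))}\Big)\right).$$
Considering $n\le\tau\gamma$ and $n>\tau\gamma$ separately gives (2). ∎

## B Proof of the lower bound

We build two families of problems. Family I forces $\Omega(\tau\sqrt{\mathfrak q}\log(1/\epsilon))$ queries. Family II supplies the bound for large $n$. Set
$$\beta=\frac{\sqrt{\mathfrak q}}4\ge2,\qquad\nu=\frac1{8\beta},\qquad m=\lfloor\tau/8\rfloor,\qquad N=\lfloor n/m\rfloor.$$
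Then $m\ge\tau/16$, $mN\ge n/2$ and $n/N\le\tau/4$.

We first fix a chain length $K\ge2$, then a small $\delta\in(0,1)$, and finally a large block dimension $d_0$. Constants in $O(\delta)$ may depend on $\beta,N,K$, but not on $d_0$.

### B.1 Construction

Fix an even smooth function $\phi$ that vanishes on $[-1,1]$, satisfies $0\le\phi''\le1$, and has $\phi''=1$ outside $[-2,2]$. For $v,w\in\mathbb R^{d_0}$ with $\|v\|\le1$, define
$$\varrho(w)=\delta\sqrt{1+\|w\|^2},\qquad\phi_v(w)=\varrho(w)^2\,\phi\big(\langle v,w\rangle/\varrho(w)\big).$$
The function $\phi_v$ vanishes near any $w$ with $|\langle v,w\rangle|<\varrho(w)$. Uniformly in $w$,
$$\phi_v(w)=\tfrac12\langle v,w\rangle^2+O(\delta)(1+\|w\|^2),\qquad\big\|\nabla^2\phi_v(w)-\phi''(\langle v,w\rangle/\varrho)\,vv^\top\big\|=O(\delta).\tag{15}$$

To verify this, note that $\phi(s)=s^2/2-c_1|s|+c_2$ for $|s|\ge2$. This gives the first estimate. For the second, let $F(t,\varrho)=\varrho^2\phi(s)$ with $s=t/\varrho$. Then $F_{tt}=\phi''$, and the derivatives
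$$F_{t\varrho}=\phi'-s\phi'',\qquad F_{\varrho\varrho}=2\phi-2s\phi'+s^2\phi''$$
are bounded. Also $F_\varrho=\varrho(2\phi-s\phi')=O(|t|+\varrho)$. The chain rule finishes the verification, because $\|\nabla\varrho\|\le\delta$ and $\|\nabla^2\varrho\|\le\delta/\sqrt{1+\|w\|^2}$.

Split the first $mN$ indices into $m$ groups of size $N$. Give group $a$ its own variable $w_a\in\mathbb R^{d_0}$ and an independent, uniformly random orthonormal frame $u_1,\dots,u_K$. Let $v_j^\pm=(u_j\pm u_{j+1})/2$. For an index $i$ in the group, define $f_i$ by one of the following formulas:
$$\text{I:}\quad f_i(w)=\tfrac12\|w\|^2-\langle u_1,w\rangle+\sum_{j<K}\Big((\beta-1)\phi_{v_j^-}(w)-(1-\beta^{-1})\phi_{v_j^+}(w)\Big),$$
$$\text{II:}\quad f_i(w)=\tfrac12\|w\|^2-\langle u_1,w\rangle-(1-\beta^{-1})\sum_{j\le K}\phi_{u_j}(w)+\sum_{j<K:\ i_j=i}\phi_{v_j^-}(w).$$
In Family II, the $i_j$ are independent uniform members of the group.

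We call the terms involving $v_j^\pm$ *link $j$*. Every member of the group holds link $j$ in Family I, while only $i_j$ holds it in Family II.

For $i$ in group $a$, set
$$\ell_i(w)=\frac nN\Big(f_i(w_a)-\frac\nu2\|w_a\|^2\Big)+\frac\nu2\|w\|^2.$$
The remaining losses equal $\frac\nu2\|w\|^2$. Then $L(w)=\sum_a\bar f_a(w_a)$, where $\bar f_a$ is the average of the $f_i$ in group $a$.

**Lemma B.1.** *For small enough $\delta$, both families lie in $\mathcal F(n,\tau,\mathfrak q)$.*

*Proof.* Let $H_i(w)$ be $\nabla^2f_i(w)$ with the $O(\delta)$ errors of (15) dropped.

In Family I, $H_i$ is the sum of the fixed matrix $I-\sum_{j,\pm}v_j^\pm(v_j^\pm)^\top\succeq0$ and multiples of the matrices $v_j^\pm(v_j^\pm)^\top$. The coefficients lie in $[1,\beta]$ for the minus sign and in $[1/\beta,1]$ for the plus sign. In Family II, $\beta^{-1}I\preceq H_i\preceq2I$. In both cases,
$$H_i(w)\succeq\beta^{-1}I,\qquad H_i(w)\preceq2\beta H_i(w').$$

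Choose $\delta$ so that $\|\nabla^2f_i-H_i\|\le\nu$. Then $\frac34H_i\preceq\nabla^2f_i-\nu I\preceq H_i$. Each $\ell_i$ is therefore strongly convex, and any two of its Hessians are within a factor $8\beta/3\le\sqrt{\mathfrak q}$.

In Family I, $\nabla^2\ell_i\preceq(n/N)\nabla^2L$. In Family II, $\nabla^2\ell_i+I\preceq(2n/N+2)I\preceq\tau I$. Hence $\tau_\star^1\le\tau$ in both. Finally, every $\phi_v$ vanishes near 0, so $\nabla^2L(0)=I$. ∎

### B.2 The cost of missing the last direction

Let $\omega=(\beta-1)/(\beta+1)$ in Family I and $\omega=(2+4N/\beta)^{-1}$ in Family II.

**Lemma B.2.** *There is $c_*>0$ such that, for small enough $\delta$, we have $\mathcal E_0\le2mc_*$ and, in each block,*
$$|\langle u_K,w\rangle|<\varrho(w)\quad\Longrightarrow\quad\bar f_a(w)-\min\bar f_a\ge\tfrac14c_*\omega^{2(K-1)}.$$

*Proof.* Replace each $\phi_v$ in $\bar f_a$ by $\frac12\langle v,\cdot\rangle^2$. In coordinates $t_j=\langle u_j,w\rangle$, with $w_\perp$ the part of $w$ orthogonal to the frame, this gives
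$$Q(w)=\tfrac12t^\top At-t_1+\tfrac12\|w_\perp\|^2.$$
Let $\bar t=A^{-1}e_1$ and $c_*=\bar t_1$. The matrix $A$ is invariant under reversing the coordinates, so $(A^{-1})_{KK}=(A^{-1})_{11}=c_*$.

In Family I, $(1-\omega^2)A$ is tridiagonal, with diagonal $(1,1+\omega^2,\dots,1+\omega^2,1)$ and off-diagonal entries $-\omega$. Substitution shows that $\bar t_j=\omega^{j-1}$.

In Family II, $A$ is $\beta^{-1}I$ plus $1/(4N)$ times the Laplacian of a path. Its inverse is entrywise nonnegative. Row $j\ge2$ of $A\bar t=e_1$ then gives
$$\Big(\frac1\beta+\frac1{2N}\Big)\bar t_j\ge\frac{\bar t_{j-1}}{4N}.$$
Thus $\bar t_K\ge\omega^{K-1}c_*$ in both families.

By Cauchy–Schwarz,
$$Q(w)-\min Q\ge\frac{(t_j-\bar t_j)^2}{2c_*}\qquad\text{for }j\in\{1,K\}.\tag{16}$$
The function $\bar f_a$ is $1/(2\beta)$-strongly convex, and $\|\nabla\bar f_a(0)\|=1$. Hence the set $\{\bar f_a\le\min\bar f_a+c_*\}$ and the minimizer of $Q$ lie in a ball whose radius is independent of $\delta$ and $d_0$. On that ball, $|\bar f_a-Q|=O(\delta)$ and $\varrho=O(\delta)$.

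For small $\delta$, (16) with $j=K$ proves the implication inside the ball. Outside it, the gap exceeds $c_*$.

With $j=1$, (16) shows that the minimizer of $\bar f_a$ has $t_1\le2c_*$. Since $\mathcal E_0=-\langle\nabla L(0),w_\star\rangle$ is the sum of these coordinates over the blocks, $\mathcal E_0\le2mc_*$. ∎

### B.3 Discovering directions

Let $N'=1$ in Family I and $N'=N$ in Family II. Put $T=mN'(K-1)/64$.

**Lemma B.3.** *For large enough $d_0$, an algorithm making at most $T/4$ queries in expectation on the random problem has expected suboptimality at least $mc_*\omega^{2(K-1)}/16$.*

*Proof.* We compare the true oracle with a simulated one. Each group has a counter $s$, initially 1, and the directions $u_1,\dots,u_s$ are regarded as revealed. On a query to a member $i$, the simulator increments $s$ once if $s<K$ and $i$ holds link $s$. It then answers after deleting every term that involves an unrevealed direction.

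Call a query to group $a$ *bad* if $|\langle u_j,w_a\rangle|\ge\varrho(w_a)$ for some direction unrevealed before the query. Define a bad output block in the same way.

At a query that is not bad, all terms involving only previously unrevealed directions vanish locally. The only other term involving such a direction is link $s$, and the simulator keeps it whenever $i$ holds it. The two oracles therefore agree until the first bad query. Stop the simulation at that query, or when the algorithm attempts more than $T$ queries.

Given the simulated history, each unrevealed direction is uniform on the unit sphere of a subspace of dimension at least $d_0-K$. By Markov's inequality, a given query or output block is bad with probability at most $K/(\delta^2(d_0-K))$. For large $d_0$, the probability that any of them is bad is at most $1/8$.

Next, the expected total number of increments is at most $4T/N'$. This is immediate in Family I. In Family II, while a counter equals $s$, the history reveals about $i_s$ only that it differs from the members already tried at that counter value. Each of the first $\lfloor N/2\rfloor$ attempts thus succeeds with conditional probability at most $2/N$. These attempts contribute at most $2T/N$ increments in expectation. Every other increment consumes more than $N/2$ queries, so there are at most $2T/N$ of those.

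By Markov's inequality, the probability of at least $m(K-1)/2$ increments is at most $1/8$. The true run exceeds $T$ queries with probability at most $1/4$.

With probability at least $1/2$, therefore, the two runs agree, no output block is bad, and $u_K$ is unrevealed in at least $m/2$ blocks. Applying Lemma B.2 to those blocks gives the claim. ∎

### B.4 Proof of Theorem 4.2

For each family, choose
$$K-1=\left\lfloor\frac{\log(1/(64\epsilon))}{2\log(1/\omega)}\right\rfloor.$$
If $K\ge2$, the suboptimality in Lemma B.3 is at least $4\epsilon mc_*$. An algorithm with the assumed guarantee has expected suboptimality at most $2\epsilon mc_*$. It must therefore make $\Omega(mN'(K-1))$ queries in expectation on some problem. Note also that $\epsilon\le10^{-3}$ implies $\log(1/(64\epsilon))\ge\frac13\log(1/\epsilon)$.

In Family I, $\log(1/\omega)\le\min\{\log3,4/\beta\}$. Thus $K\ge2$, and the bound is
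$$\Omega\big(\tau\sqrt{\mathfrak q}\log(1/\epsilon)\big).\tag{17}$$
In Family II, $1/\omega\le2+256n/(\tau\sqrt{\mathfrak q})$. The bound is
$$\Omega\left(n\left\lfloor\frac{\log(1/\epsilon)}{6\log\big(2+256n/(\tau\sqrt{\mathfrak q})\big)}\right\rfloor\right),\tag{18}$$
which is trivially valid when $K=1$.

It remains to prove an $\Omega(n)$ bound. Take $\ell_i(w)=\frac12\|w\|^2-s_iw_i$ on $\mathbb R^n$, with independent uniform signs $s_i$. This problem lies in $\mathcal F(n,\tau,\mathfrak q)$, with $w_\star=s/n$ and $\mathcal E_0=1/n$. Given the transcript, each unqueried sign remains uniform and contributes at least $1/(2n^2)$ to the expected gap. An algorithm making at most $n/2$ queries in expectation thus has expected gap at least $\mathcal E_0/4>\epsilon\mathcal E_0$.

If $n\le\tau\sqrt{\mathfrak q}$, the theorem follows from (17). Otherwise it follows from (18) together with the $\Omega(n)$ bound. ∎
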